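# ON REDUCING NESTED CONSTRAINTS TO A SINGLE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

We study the integer programme

$$\text{maximise } \sum_{j=1}^n f_j(x_j)\quad\text{subject to}\quad \sum_{j\in S_i}x_j\le b_i\ \text{ for all } i,\qquad x\ge 0,$$

with concave nondecreasing $f_j$ and nested sets $S_i$, when the $f_j$ are accessible only through a solver for one-constraint problems. A call to the solver costs the number of variables in it. For every nested collection we determine, within a factor 20, the least cost that a deterministic algorithm can guarantee over all $b$ and $f$. It is a sum of packing numbers of the inclusion tree, and the algorithm of Dyer and Frieze attains it within this factor. The lower bound uses right-hand sides of $O(n\log^2 n)$ bits. For constraints on the $n$ prefix sums the deterministic cost is $\Theta(n\log n)$, but here we give a randomised algorithm of expected cost $n2^{O(\sqrt{\log\log n})}$.

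## 1. Introduction

Let $n\ge2$, and let $\mathcal S=\{S_i\}$ be a collection of distinct nonempty subsets of $[n]$, any two of which are disjoint or comparable. We include $[n]$ and all singletons, and write $m$ for the number of sets which are not singletons. The inclusion tree $T$ of $\mathcal S$ has root $[n]$, and we identify its leaves with the variables. A *subtree* means any connected subgraph of $T$, and its *weight* is the number of leaves of $T$ in it. Writing $x(S)=\sum_{j\in S}x_j$, the problem is

$$\text{maximise } \sum_{j=1}^n f_j(x_j)\quad\text{subject to}\quad x(S_i)\le b_i\ \ (i\in T),\qquad x\ge0\text{ and integer}.\tag{1.1}$$

The $b_i$ are nonnegative integers, and $b_*$ is the one at the root. The $f_j$ are concave and nondecreasing on the nonnegative integers, with increments $\Delta_j(t)=f_j(t)-f_j(t-1)$. In the *path problem* the only constraints besides nonnegativity are $x_1+\dots+x_i\le b_i$ $(i\in[n])$. Logarithms are to base 2.

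With one constraint and bounds on the variables, the problem takes $O(n\log(2+b_*/n))$ time, by Frederickson and Johnson [4]. Dyer and Frieze [3] reduced (1.1) to a sequence of such problems. They proved a time bound $O(n\log^2n\log\bar b)$ for their algorithm CONQUERTREE, where $\bar b$ is a parameter recalled in Section 2. They conjectured that one factor $\log n$ could be removed, and suggested that the shape of $T$ should enter the analysis.

Hochbaum [6] obtained $O(n\log n\log(b_*/n))$ time by scaling (see also [8]). Reduction to one constraint has nevertheless remained a standard method [12, 13, 14], since any solver suited to the functions in hand can be used. For a chain of $m$ sets, the reductions of Vidal, Jaillet and Maculan [13] and of Vidal, Gribel and Jaillet [12] generate subproblems of total size $O(n\log 2m)$. This is the best bound we know; see [11] for a survey. The lower bounds of [4, 6] concern the one-constraint problem itself, so they do not say how efficient a reduction can be.

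To pose this question we allow a generous solver. A *call* names a nonempty set $L\subseteq[n]$ and asks for the solution of

$$\text{maximise}\sum_{j\in L\cup\{0\}}(f_j+g_j)(y_j)\quad\text{subject to}\sum_{j\in L\cup\{0\}}y_j=\beta,\qquad l_j\le y_j\le u_j,\ \ y\text{ integer}.\tag{1.2}$$

Here $y_0$ is an auxiliary variable and $f_0=0$. The caller chooses the concave functions $g_j$ and the nonnegative integers $l_j,u_j,\beta$, so that (1.2) is feasible.

The *items* of the call are the pairs $(j,t)$ with $l_j<t\le u_j$. The *key* of $(j,t)$ is the increment of $f_j+g_j$ at $t$. The solver accepts the $\beta-\sum l_j$ items of largest key. Ties are broken by an order of the variables chosen by the caller, and then in favour of smaller $t$. The reply consists of $y$ and the values $f_j(y_j)$, and the *cost* is $|L|$.

With $g=0$ and $y_0$ as slack, (1.2) is the subproblem of [3]. Taking $l_j=u_j$ evaluates $f_j$ at unit cost. Taking $g_0(y)=\lambda y$ finds the least or the greatest maximiser of $f_j(t)-\lambda t$ on an interval, also at unit cost. Lagrangian and proximal terms are covered by the $g_j$. A *reduction* is an algorithm which knows $T$ and $b$, learns about $f$ only by calls, and always outputs an optimal solution of (1.1). All its other computation is free.

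Let $\nu_t$ be the greatest number of vertex-disjoint subtrees of $T$ having weight at least $t$ each, and put

$$\Phi(T)=\nu_1+\nu_2+\dots+\nu_n .\tag{1.3}$$

In Section 2 we show that CONQUERTREE costs at most $4\Phi(T)$. A by-product is the running time conjectured in [3], provided $\bar b\ge\log n$. Section 3 contains the main result: for every $T$ there are right-hand sides, of $O(n\log^2n)$ bits, on which every deterministic reduction has worst-case cost at least $\Phi(T)/5$. So there is no tree on which a deterministic reduction, even one designed for that tree, improves on CONQUERTREE by more than a factor 20 in the worst case. In Section 4 we show that determinism is essential. The path problem has $\Phi\sim n\ln n$, yet it has a randomised reduction of expected cost $n(\log n)^{o(1)}$.

Apart from the by-product, these are statements about the cost of calls and not about running time. Some largeness of $b$ is needed in the lower bound, since the greedy algorithm uses only $O(n+b_*)$ evaluations. We have not tried to minimise the number of bits.

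## 2. Subtree packings

The numbers $\nu_t$ are familiar from max-min tree partitioning [10]. We have $\nu_1=n$ and $1\le\nu_t\le\min(m,n/t)$ for $2\le t\le n$. Hence

$$2n-1\le\Phi(T)=O(n\log 2m).$$

For the path problem $\nu_t=\lfloor n/t\rfloor$. For the complete $d$-ary tree of height $h$, $\nu_t$ lies between $n/d^i$ and $2n/d^i$ when $d^{i-1}<t\le d^i$, so $\Phi=\Theta(nh)$.

We recall CONQUERTREE, whose validity is proved in [3, Sections 2 and 3]. An invocation first lowers the $b_i$, without changing the feasible set, until each interior $b_i$ lies between the maximum and the sum of the values at its children. With at most one leaf, no call is needed. With $s\ge2$ leaves, it finds the lowest vertex $i$ having more than $s/2$ leaves below it, and the path $P$ from the root to $i$. Then it takes three steps.

1. It recursively solves each subtree hanging from $P$. The solutions become upper bounds on the variables.
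2. It recursively solves the *cactus* consisting of $P-i$, with the leaves of each subtree hanging from $P-i$ attached directly to the path. The right-hand sides along the path are reduced by $b_i$. The solution gives lower bounds.
3. It makes one call on all $s$ variables, with these bounds and the root constraint.

Each recursive invocation has at most $s/2$ variables.

**Lemma 2.1.** *For all $b$ and $f$, CONQUERTREE has cost at most $4\Phi(T)$.*

**Proof.** Call an invocation *ordinary* if it is reached from the initial one through step 1 alone. Its *region* is the subtree of $T$ on which it works. Any other invocation descends from step 2 of a unique ordinary one, its *owner*. If it makes a call, it works on a subpath $Q$ of its owner's path. Its region is then $Q$ together with the subtrees hanging from the owner's path at vertices of $Q$. In both cases the region is a subtree of $T$ whose weight equals the size of the call.

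We claim that if two invocations of the same kind have intersecting regions, their sizes differ by a factor of at least 2. If both are ordinary, or they have the same owner, then one descends from the other, and the claim is clear.

Otherwise they have distinct owners $A$ and $A'$ with intersecting regions, so that $A'$, say, descends from $A$. The region of $A'$ lies in one subtree hanging from the path of $A$. The region of the invocation owned by $A$ meets this subtree, and so contains it. That invocation is thus at least as large as $A'$, which is at least twice as large as any invocation it owns.

Hence at most $2\nu_t$ calls have size in $[t,2t)$. A call of size $s$ is counted for at least $s/2$ values of $t$. Summing over $t$ proves the lemma. □

As in [3], let $n\bar b$ be the greatest sum of the $b_i$ over pairwise disjoint sets which are not singletons. The budgets $\beta$ in the calls of the ordinary invocations at one depth sum to at most $n\bar b$. A cactus with budget $\beta$ yields at most two smaller ones, with budgets at most $\beta-b_i$ and $b_i$. So the budgets of all calls total $O(n\bar b\log^2 n)$.

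By [4], an invocation takes $O(s\log(2+\beta/s))$ time apart from recursion. Lemma 2.1 and the concavity of the logarithm then bound the running time by $O(n\log n\log(2+\bar b\log n))$. For $\bar b\ge\log n$ this is the conjectured $O(n\log n\log\bar b)$. This concerns the analysis of CONQUERTREE only, since [6] already achieves that time by another method.

For the lower bound we need packings at all scales which are compatible with one another.

**Lemma 2.2.** *The edges of $T$ can be given nonnegative integer ranks $r(e)$ with the following properties.*

(a) *For $1\le k\le\log n$, deleting the edges of rank at least $k$ leaves components of weight at least $2^k$.*

(b) *The sum $V=\sum_{r(e)\ge1}2^{r(e)}$ satisfies $V\le n\log n$ and $\Phi(T)\le2n+3V$.*

**Proof.** Let $K=\lfloor\log n\rfloor$. We construct successively finer partitions $\mathcal P_K=\{T\},\mathcal P_{K-1},\dots,\mathcal P_1$, where the parts of $\mathcal P_k$ are subtrees of weight at least $2^k$. Let $q_k=|\mathcal P_k|-1$, which is the number of edges joining different parts.

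Given $\mathcal P_{k+1}$, take $\nu_{2^k}$ disjoint subtrees of weight at least $2^k$. Discard those containing an edge between different parts of $\mathcal P_{k+1}$; at most $q_{k+1}$ are lost. In each part containing survivors, enlarge the survivors one adjacent vertex at a time until they partition it. Leave the other parts alone. This defines $\mathcal P_k$, and

$$\nu_{2^k}-1\le q_k+q_{k+1}.$$

Let $r(e)$ be the greatest $k$ for which $e$ joins different parts of $\mathcal P_k$, or 0 if there is none. Then (a) holds, and $V\le\sum_k2^kq_k\le n\log n$. Since $\nu_t$ is nonincreasing and $\nu_{2^K}=1$,

$$\Phi(T)\le 2n+\sum_{t=2}^n(\nu_t-1)\le2n+\sum_{k=1}^{K-1}2^k(q_k+q_{k+1}).$$

An edge of rank $r\ge1$ contributes less than $2^{r+1}+2^r$ to the last sum. □

## 3. Lower bound for the general problem

**Theorem 3.1.** *For every $T$ there are right-hand sides $b$, of $O(n\log^2n)$ bits each, such that every deterministic reduction has cost at least $\Phi(T)/5$ for some $f$. The singleton constraints are redundant for this $b$.*

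We use a resisting oracle in the sense of [9]. It keeps the optimum inside a box which shrinks after every call. Most calls can be evaded by moving the box. The others can be evaded by deciding whether one more constraint is binding, and the ranks will ensure that such decisions are expensive.

We need the Lagrangian conditions of [3, Section 2]. Let $p(i)$ be the parent of $i$, and put $\lambda_{p(i)}=0$ when $i$ is the root. Suppose $x$ is feasible, and the vertices have prices $\lambda_i\ge\lambda_{p(i)}$, with $x(S_i)=b_i$ whenever this inequality is strict. Suppose also that each $x_j$ maximises $f_j(t)-\lambda_jt$. Then every feasible $z$ satisfies

$$\sum_j f_j(z_j)\le\sum_j\bigl(f_j(z_j)-\lambda_jz_j\bigr)+\sum_i(\lambda_i-\lambda_{p(i)})b_i\le\sum_jf_j(x_j).\tag{3.1}$$

So $x$ is optimal, and every optimal solution satisfies the same conditions with the same prices.

Identify the edge $(i,p(i))$ with constraint $i$. The adversary labels each edge *open*, *slack* or *cut*. Edges of rank 0 are slack from the start, and only open edges are ever relabelled.

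The components formed by the slack edges are *atoms*. By Lemma 2.2(a), each has at least two leaves. The components formed by the slack and open edges together are *zones*. A zone, with its atoms and variables, is *live* if it contains an open edge.

A *position* consists of a labelling, an instance $f$, a nonnegative integer vector $x$, prices $\lambda$ and an integer radius $R\ge1$. A live variable $j$ has $x_j>R$. Its *window* is $[x_j-R,x_j+R]$, and its *window items* are the $(j,t)$ with $x_j-R<t\le x_j+R$. We require the following.

(P1) $x(S_i)=b_i$ for the root and for open and cut edges. Each slack constraint holds however the live coordinates of $x$ are moved within their windows.

(P2) The prices are positive, constant on each zone, and strictly greater at the lower end of a cut edge than at its upper end.

(P3) Each $x_j$ maximises $f_j(t)-\lambda_jt$. For live $j$, $\Delta_j(t)=\lambda_j$ exactly when $(j,t)$ is a window item.

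(P4) A cut edge incident with a zone has rank at least that of every open edge in the zone.

By (3.1), every optimal solution has each live variable in its window.

An *$\varepsilon$-variant* of a position is an instance which differs from $f$ by less than $\varepsilon$, and only at interior points of the windows of live variables. Only the keys of window items can change in a variant. A call is *settled* if, for some $\varepsilon>0$, all $\varepsilon$-variants give it the same reply. Since a call has finitely many items, it is settled whenever

(S) no live $y_j$ is interior to its window, and no window item shares its key with an item of the opposite fate (accepted or rejected).

The adversary has one operation, *refinement*. Choose an integer $R'\ge1$ and, for live $j$, integers $\xi_j$ and $\eta_j\ge3$ with $|\xi_j|+R'<R$. Put $x'=x+\xi$, where $\xi_j=0$ for the other variables. For live $j$ and $x_j-R<t<x_j+R$, let

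$$\psi_j(t)=\begin{cases}\eta_j+1,&t\le x'_j-R',\\ \eta_j,&x'_j-R'<t\le x'_j+R',\\ \eta_j-1,&t>x'_j+R'.\end{cases}\tag{3.2}$$

Give $\psi_j(x_j+R)$ the negative value which makes these $2R$ numbers sum to zero, and put $\psi_j=0$ elsewhere. Keeping $f_j(0)$ fixed, replace $\Delta_j$ by $\Delta_j+\delta\psi_j$ and $\lambda_j$ by $\lambda_j+\delta\eta_j$, and replace $x,R$ by $x',R'$. Interior vertices take the price of the leaves in their zone. The number $\delta>0$ is always chosen sufficiently small in terms of everything preceding it.

**Lemma 3.2.** *Refinement gives concave nondecreasing functions satisfying (P3), and any finitely many settled calls remain settled with the same replies. If $\xi$ sums to zero on each atom and $\eta$ is constant on each live zone, the result is a position with the same labels.*

**Proof.** On the old window items, $\psi_j$ is nonincreasing. By (P3), the increments of $f_j$ decrease strictly at both ends of the old window. Since also $\lambda_j>0$, concavity, monotonicity and (P3) follow for small $\delta$.

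Since $\psi_j$ sums to zero, $f_j$ changes only in the interior of its window. Given $\varepsilon$, we can therefore make the new instance an $\varepsilon/2$-variant. The new windows lie within the old, so every $\varepsilon/2$-variant of the result is an $\varepsilon$-variant of the old position. Thus settled calls stay settled.

The nesting of the windows also preserves (P1) for slack edges. Every other $S_i$ is the leaf set of a union of atoms, so $\xi(S_i)=0$. The strict inequalities in (P2) survive for small $\delta$. □

Put $M=6n^2$. The next lemma is the main step.

**Lemma 3.3.** *Suppose $M^2$ divides $R$. For any call, two refinements lead to a position of radius $R/M^2$ in which the call is settled. At most one edge $e$ is relabelled, and if one is, then $|L|\ge2^{r(e)}$.*

**Proof.** Let $R'=R/M$ and $R''=R'/M$.

*First refinement.* Let $\mu$ be the least key accepted under the current instance, or $\infty$ if nothing is accepted. For $j\in L$ define $l_j\le l'_j\le u'_j\le u_j$ so that the item $(j,t)$ has key above $\mu$ exactly when $t\le l'_j$, and below $\mu$ exactly when $t>u'_j$. In all sufficiently close variants the former items are accepted and the latter rejected. In particular $l'_j\le y_j\le u'_j$.

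In each live atom give all leaves but one the value $v_j=1$, and give the last the value which makes the sum zero. Then $1\le|v_j|<n$. Consider the shifts $\xi=2aR'v$ for $a=0,\dots,2n$, all of which satisfy $|\xi_j|+R'<R$. For fixed $j$ they give new windows with disjoint interiors. Each of the at most $2n$ numbers $l'_j,u'_j$ is therefore interior to the new window of its variable for at most one $a$. Choose an $a$ for which none is, and refine, using distinct values $\eta=3,6,9,\dots$ on the live zones.

Call a live $j\in L$ *exposed* if its new window lies in $[l'_j,u'_j]$. For any other live $j\in L$, the interior of the window misses $[l'_j,u'_j]$, so $j$ cannot violate (S).

The window items of the exposed variables in one zone have a common key $\mu+\delta\eta$. By (3.2) and the smallness of $\delta$, no other item has this key. So (S) holds unless, for some zone $Z$, some but not all of these items are accepted. There is at most one such zone. If there is none, we finish by a second refinement with $\xi=0$ and $\eta=3$.

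*Second refinement.* Otherwise, let $J\subseteq L$ be the set of exposed variables of $Z$. Call their $2R'|J|$ window items *critical*, and suppose that $R'|J|+d$ of them are accepted. Every other item has a strictly larger or strictly smaller key. A further refinement therefore alters neither the fate of a noncritical item nor the number of critical items accepted. It remains only to secure (S) among the critical items.

We refine to radius $R''$, using the first of the following cases that applies. Unless otherwise stated, $\xi_j=0$ and $\eta_j=3$.

*Case 1: $|d|\ge nR''$.* No shift is made.

*Case 2: some atom has leaves $j\in J$ and $k\notin J$.* Put $\xi_j=-2nR''$ and $\xi_k=2nR''$.

*Case 3: $J$ is the leaf set of a union $U\ne Z$ of atoms.* Since $Z$ is connected, some open edge has exactly one end in $U$. Let $e$ be one of least rank, and relabel it slack. Take leaves $j$ and $k$ from the former atoms at its lower and upper ends respectively. Put $\xi_j=-2nR''$ and $\xi_k=2nR''$. Constraint $e$ now has slack $2nR''$, of which movement within the windows can use at most $nR''$. Also $\xi$ sums to zero on each new atom. So (P1) holds, and we again have a position.

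In each of these three cases $|d-\xi(J)|\ge nR''$. In order of decreasing key, the critical items begin with $(R'-R'')|J|+\xi(J)$ items having $\psi=4$. Next come the $2R''|J|$ new window items, which are the only ones having $\psi=3$. The number accepted, less the size of the first group, is

$$R''|J|+d-\xi(J).$$

This is at most 0 or at least $2R''|J|$. So the new window items are all rejected or all accepted, and (S) holds.

*Case 4: $J$ is the leaf set of $U=Z$.* Let $e$ be an open edge of greatest rank in $Z$, and relabel it cut. It divides $J$ into nonempty sets $J_1$ below and $J_2$ above. Use $\eta=6$ on $J_1$. This gives (P2) at $e$, and the choice of $e$ preserves (P4).

In order of decreasing key, the number of critical items up to and including the new window items of $J_1$ is $(R'+R'')|J_1|$. The number preceding the new window items of $J_2$ is $(2R'-1)|J_1|+(R'-R'')|J_2|$. Since $|d|<nR''$ and $R'>2nR''$,

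$$(R'+R'')|J_1|\le R'|J|+d\le(2R'-1)|J_1|+(R'-R'')|J_2|.$$

So the items with $\psi=6$ are all accepted, those with $\psi=3$ are all rejected, and (S) holds.

Finally, in Cases 3 and 4, every edge with exactly one end in $U$ has rank at least $r(e)$. For cut edges this follows from (P4) before the relabelling. Open ones occur only in Case 3, where it follows from the choice of $e$. Hence $U$ is a nonempty union of the components in Lemma 2.2(a) with $k=r(e)$, and $|L|\ge|J|\ge2^{r(e)}$. □

**Proof of Theorem 3.1.** By Lemma 2.2(b), it suffices to force cost $\max(n,V)$.

If $V<n$, take all $b_i=1$ and all $f_j(t)=t$. The output is a unit vector, say the $k$th. Suppose some $j$ occurs in no call. Change $f_j$ to $2t$ if $j\ne k$, or to 0 if $j=k$. The replies are unchanged and the output is now wrong. So the cost is at least $n$.

If $V\ge n$, let $R=M^{2V+1}$, which has $O(n\log^2n)$ bits. Label the edges of positive rank open. Put $b_i=2R|S_i|$ for these edges and for the root. Put $b_i=3nR$ for the edges of rank 0, which makes their constraints redundant. By Lemma 2.2(a), these include all the singletons. Take $x_j=2R$ and all prices 1. Let $\Delta_j(t)$ be 2 for $t\le R$, 1 for $R<t\le3R$, and 0 thereafter. This is a position.

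Run the reduction, settling each call by Lemma 3.3 before replying. By Lemma 3.2, the current instance is always consistent with all earlier replies. The radius suffices for $V$ calls. If that many are made, the cost is at least $V$. If at some point no open edge remains, the cost is at least $\sum_{r(e)\ge1}2^{r(e)}=V$, by Lemma 3.3.

Otherwise the reduction stops while there is a live atom and the radius is at least $M$. Take two leaves $j,k$ of that atom. Refine to radius 1 in two ways, with $\xi_j=-\xi_k=2$ and with $\xi_j=-\xi_k=-2$. Both instances are consistent with all replies. Their windows for $j$ are disjoint, so they have no common optimal solution. This contradicts the correctness of the reduction. □

A solver for a few nested constraints at once would help little. By Lemma 2.1, a problem with $s$ variables and at most $k$ constraints other than singletons can be solved at cost $O(s\log2k)$. So, even if such problems are charged only $s$, a deterministic algorithm must pay $\Omega(\Phi(T)/\log2k)$ in the worst case.

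## 4. Randomised algorithm for paths

Since the singleton constraints in Theorem 3.1 are redundant, deterministic reductions for the path problem have worst-case cost $\Omega(n\log n)$. In contrast:

**Theorem 4.1.** *The path problem has a randomised reduction which is always correct and has expected cost $n2^{O(\sqrt{\log\log n})}$ for all $b$ and $f$.*

We may assume $n\ge16$. Replacing $b_i$ by $\min_{k\ge i}b_k$, we may also assume $0=b_0\le b_1\le\dots\le b_n$. We begin with a description of the optimum by price thresholds, of a standard kind (compare [5]), stated so as to deal with ties.

List the pairs $(j,t)$, $1\le t\le b_n+1$, by decreasing $\Delta_j(t)$, breaking ties by smaller $j$ and then smaller $t$. Let $d_j(\theta)$ count the pairs of variable $j$ among the first $\theta$. We call $\theta$ a *time*. The list is not computed; the algorithm refers to a time by the pair in that place. Two evaluations give the increment of this pair, after which each $d_j(\theta)$, and hence $d_j(\theta-1)$, is available at unit cost.

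For the *points* $i=0,\dots,n$, put

$$G_i(\theta)=d_1(\theta)+\dots+d_i(\theta)-b_i.$$

For $i<k$, the difference $G_k-G_i$ increases by 0 or 1 at each step. It is initially nonpositive and finally positive.

For a set $I$ of points, let $a_I(\theta)$ be the least maximiser of $G_i(\theta)$ over $I$. It is nondecreasing, and runs from $\min I$ to $\max I$. Its values are the *breaks* of $I$, and the intervals between consecutive breaks are the *blocks*. An interval $[p,q]$ has length $q-p$.

**Lemma 4.2.** (a) *Each block of a subinterval of $[p,q]$ lies in a block of $[p,q]$.*

(b) *If $c$ is a break of $[p,q]$, then the breaks of $[p,q]$ are those of $[p,c]$ together with those of $[c,q]$.*

(c) *Let $p\le p'<c\le h\le q$. If $p'$ is a break of $[p,h]$ and $c$ is a break of $[p',q]$, then $p'$ is a break of $[p,q]$.*

**Proof.** A break remains a break in any subset containing it, which gives (a).

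For (b), take a time at which $a_{[p,q]}=c$. Up to that time $a_{[p,q]}=a_{[p,c]}$ and $a_{[c,q]}=c$. From that time on $a_{[p,q]}=a_{[c,q]}$ and $a_{[p,c]}=c$.

For (c), let $a_{[p,h]}(\theta')=p'$ and $a_{[p',q]}(\theta)=c$. The signs of $G_c-G_{p'}$ show that $\theta'<\theta$. Hence $G_k(\theta')\le G_c(\theta')\le G_{p'}(\theta')$ for $h<k\le q$, and $a_{[p,q]}(\theta')=p'$. □

For a set $I$ with least point $p$ and greatest point $q$, let $\Pi(I)$ be the problem in $x_{p+1},\dots,x_q$ with constraints $x_{p+1}+\dots+x_i\le b_i-b_p$ $(i\in I)$. For $p<j\le q$, let $\tau_j$ be the first time at which $a_I\ge j$.

**Lemma 4.3.** *With ties broken as in the list, CONQUERTREE returns the solution $x_j=d_j(\tau_j-1)$ of $\Pi(I)$. From $x$ we can find all the $\tau_j$, and from the breaks we can find $x$, each at cost $O(q-p)$.*

**Proof.** Suppose $a_I$ jumps from $i$ to $k$ at time $\tau$. Then the $\tau$th pair belongs to a variable $j_0\in(i,k]$, and

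$$G_c(\tau-1)\le G_i(\tau-1)=G_k(\tau-1)\qquad(c\in I).$$

So $x$ is feasible, with equality at the breaks. Take the price of each variable in this block to be the increment of the $\tau$th pair. Then (3.1) shows that $x$ is optimal.

The same holds if the increments are replaced by positive numbers strictly decreasing along the list. The optimum is then unique, since (3.1) fixes the sum in each block and all its variables except $j_0$. This replacement does not affect the solutions of the calls made by CONQUERTREE, when the slack variable loses all ties. So CONQUERTREE returns $x$.

On the block $[i,k]$, the vector $x$ takes the first $b_k-b_i$ pairs of the variables concerned, so one call finds it. Conversely, given $x$, evaluate all the $\Delta_j(x_j+1)$. If $i$ is a break, the pair causing the next jump is the earliest of the $(j,x_j+1)$ with $j>i$. The next break is the first $c\in I$ with $c\ge j_0$ whose constraint is tight. This recovers the jumps from left to right. □

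Randomisation is used only to find a single block without solving the whole problem. This step corresponds to bridge finding in the convex hull algorithm of Kirkpatrick and Seidel [7]. The use of cheap comparisons to avoid solving most subproblems follows Chan [2].

**Lemma 4.4.** *Let $p\le h<q$ and $w=q-p$. The block of $[p,q]$ containing $[h,h+1]$ can be found at expected cost $O(w(\log\log n)^2)$.*

**Proof.** Let $r=\lceil\log n\rceil$. Divide each of $[p,h]$ and $[h+1,q]$ into at most $r$ runs of at most $\lceil w/r\rceil$ consecutive points. For a left run $A$ and a right run $B$, let $\tau(A,B)$ be the first time at which $\max_BG>\max_AG$. This inequality persists once it holds. So $a_{[p,q]}$ first exceeds $h$ at time

$$\tau=\min_B\max_A\tau(A,B).$$

For any given time $\theta$, we can compute $G(\theta-1)$ and $G(\theta)$ on $[p,q]$, up to additive constants, at cost $O(w)$. This compares $\theta$ with all the $\tau(A,B)$ at once. For $\theta=\tau$ it gives the ends of the required block.

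One value $\tau(A,B)$ can also be found at cost $O(w)$. It is the time $\tau_{h+1}$ of $\Pi(A\cup B)$. In the tree of this problem, all but at most $2w/r$ leaves are children of one vertex. Thus $\nu_t\le1+2w/(rt)$ for $t\ge2$, so $\Phi=O(w)$, and Lemmas 2.1 and 4.3 apply.

For fixed $B$, choose $A$ uniformly from the remaining candidates, find $\tau(A,B)$, and retain only the candidates with a larger value. Repeating this finds $\max_A\tau(A,B)$ in at most $1+\frac12+\dots+\frac1r$ expected rounds. Treat the minimum over $B$ in the same way. The expected cost is $O(w\log^2r)$. □

Finding blocks by repeated bisection would still involve each variable up to $\log n$ times. To avoid this we find the long blocks first, and arrange that variables in short blocks pay little for the search.

An *$s$-skeleton* of $[p,q]$ is a set of its breaks, including $p$ and $q$, in which every gap longer than $s$ is a block. A 1-skeleton contains all the breaks. Define the *work* of a procedure to be the total length of the intervals to which it applies Lemma 4.4. Say that $F\ge2$ is a *rate for $D$* if, for every $s$, an $s$-skeleton of any interval of length $w\le2^Ds$ can be found with work at most $Fw$.

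If $s<w\le2s$, one application with $h=p+s$ gives an $s$-skeleton. Hence, using Lemma 4.2(b), 2 is a rate for both $D=1$ and $D=2$.

Given a rate $F$ for $D$, and $q-p\le2^Ds$, we use the following procedure. It is a form of pooling adjacent violators [1] which looks as far ahead as it has to look back.

```
     SWEEP(p, q, s)
1    h := min(p + s, q);  Σ := {p, h};
2    while h < q do
       begin
3        ρ := s;
4        repeat
5          p' := max({p} ∪ {i ∈ Σ: i ≤ h − ρ});
           ℓ := h − p';  q' := min(h + ℓ, q);
6          Σ' := an s-skeleton of [p', q'];  ρ := 2ℓ
7        until p' = p or Σ' meets (p', h];
8        Σ := (Σ ∩ [p, p']) ∪ Σ';  h := q'
       end
```

Line 6 uses the method of rate 2 if $\ell\le2s$, and that of rate $F$ otherwise.

**Lemma 4.5.** *SWEEP finds an $s$-skeleton of $[p,q]$ with work at most $24w+96Fz$, where $w=q-p$ and $z$ is the total length of the blocks longer than $s$.*

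**Proof.** Suppose $\Sigma$ is an $s$-skeleton of $[p,h]$, as it is initially. At line 8, $p'$ is a break of $[p,q']$, either because $p'=p$ or by Lemma 4.2(c). Lemma 4.2(b) then shows that the new $\Sigma$ is an $s$-skeleton of $[p,q']$.

Consider one round of the while-loop, and let $\ell$ have its final value. The successive values are at least $s$. They at least double, except possibly at the last repetition, where they still increase. So the intervals in line 6 have total length at most $6\ell$. There are at most $w/s$ rounds, and those with $\ell\le2s$ therefore contribute work at most $24w$.

Now let $\ell>2s$, and call a block *long* if its length exceeds $s$. We claim that long blocks of $[p,q]$ cover at least a quarter of $[h-\ell,h]$. Let $\rho$ be the value last used in line 5.

- If $\ell>2\rho$, the gap of $\Sigma$ starting at $p'$ has length greater than $\ell-\rho>\ell/2>s$. So it is a long block of $[p,h]$.
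- Otherwise $\rho>s$, so there was a preceding repetition, which failed the test in line 7. The first gap of its skeleton began at $h-\rho/2$ and ended beyond $h$. This is a long block covering $[h-\rho/2,h]$, and $\rho/2\ge\ell/4$.

In both cases Lemma 4.2(a) gives the claim.

Thus at least one eighth of each of the intervals $[h-\ell,h+\ell]$ from these rounds lies in long blocks. A minimal subfamily of these intervals with the same union covers no point more than twice, so the union has length at most $16z$. The intervals $[h,h+\ell]$ of different rounds have disjoint interiors. Hence $\sum\ell\le16z$, and these rounds contribute work at most $96Fz$. □

**Proof of Theorem 4.1.** We first show that, if $F$ is a rate for $D$ and $\kappa$ is a positive integer, then $24\kappa+96F$ is a rate for $\kappa D$.

Let $w\le2^{\kappa D}s$, and put $s_i=2^{(\kappa-i)D}s$. The two ends of the interval form an $s_0$-skeleton. For $i=1,\dots,\kappa$, apply SWEEP with parameter $s_i$ to every gap of length at most $s_{i-1}$. By Lemma 4.2(b), this produces an $s_i$-skeleton. A block contributes to $z$ at stage $i$ only if its length lies in $(s_i,s_{i-1}]$. So the values of $z$ over all stages total at most $w$, and Lemma 4.5 gives the assertion.

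Now take $a=\lceil\sqrt{\log\log n}\,\rceil$ and $\kappa=2^a$, so that $\kappa^a\ge\log n$. Start from the rate 2 for $D=1$ and apply the assertion $a$ times. This gives a rate of at most $96^a(\kappa+2)=2^{O(a)}$ for $\kappa^a$. All breaks of $[0,n]$ are therefore found with work $n2^{O(a)}$.

By Lemma 4.4, the expected cost is at most $O((\log\log n)^2)$ times the work, and this factor is absorbed in $2^{O(a)}$. Lemma 4.3 then gives the solution at a further cost $O(n)$. □

We do not know whether the path problem has a randomised reduction of expected cost $O(n)$, nor whether Theorem 4.1 extends to all trees.
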